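# Almost parameter-free error estimates for planar Stokes control with separated control and observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite element error bounds for Stokes tracking problems with viscosity $\nu$ and Tikhonov parameter $\alpha$ contain the factor $1/(\nu\sqrt\alpha)$, even for pressure-robust methods. We consider problems without control constraints whose control and observation regions have positive distance, discretized by conforming inf-sup stable elements with discontinuous pressure on shape-regular meshes. On a convex polygon the factor can be replaced by a power of its logarithm if the rest of the domain stays away from the corners, and by a quasi-polynomial in its logarithm otherwise. For the fully pressure-robust scheme, the bound also ignores the gradient fields that the continuous problem does not see. Examples on locally refined meshes show that in three dimensions the exponent of the classical factor cannot be lowered in general.

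## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon, $\mathbf V:=H^1_0(\Omega;\mathbb R^2)$ and $Q:=L^2(\Omega)$, with pressures determined up to constants. A force $\mathbf q$ in a control region $\Omega_C$ is to steer a flow towards a target $\mathbf u^d$ in an observation region $\Omega_O$:

$$
\begin{aligned}
\min\ &\tfrac12\|\mathbf u-\mathbf u^d\|^2_{\Omega_O}+\tfrac\alpha2\|\mathbf q\|^2_{\Omega_C}\\
\text{s.t. }&\nu(\nabla\mathbf u,\nabla\boldsymbol\varphi)-(p,\operatorname{div}\boldsymbol\varphi)=(\mathbf f+\mathbf q,\boldsymbol\varphi),\quad(\operatorname{div}\mathbf u,\psi)=0\quad\forall(\boldsymbol\varphi,\psi)\in\mathbf V\times Q .
\end{aligned}\tag{P}
$$

Norms are $L^2$ norms unless indicated otherwise, and functions on subdomains are extended by zero. For a stable discretization with mesh size $h$, the usual duality argument gives

$$
\|\mathbf u-\mathbf u_h\|_{\Omega_O}+\sqrt\alpha\,\|\mathbf q-\mathbf q_h\|\lesssim\Big(1+\frac1\varepsilon\Big)h^2\mathcal N,\qquad \varepsilon:=\nu\sqrt\alpha,\quad\mathcal N:=\|\mathbf u^d\|+\frac1\nu\|\mathbf f\| .\tag{1.1}
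$$

Two quantities here can be large. The first is $\mathcal N$, which contains gradient fields that have no effect on the solution. Merdon and Wollner [19] removed their influence by inserting a divergence-free reconstruction [17] into both the state equation and the cost functional. For the Navier–Stokes equations see [20].

The second is $1/\varepsilon$. It remains in the estimate of [19, Lemma 4.1], and it governs the quasi-best approximation constants of Gaspoz, Kreuzer, Veeser and Wollner [7]. For overlapping regions it is unavoidable (Remark 3.5), in line with the coupling $\alpha=h^4$ of [16]. The second experiment of [19], however, places control and observation in two strips separated by a free region, and the reported velocity error hardly changes until $\alpha$ is very small.

This paper asks whether the factor $1/\varepsilon$ is real for separated regions. One might expect the worst, since the problem is then severely ill-posed and only a few singular values of the control-to-observation map exceed its discretization error. In the plane the opposite holds. For connected Lipschitz regions and the elements of Section 3, Theorem 3.3 replaces the factor in (1.1) by

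$$
\Lambda(\varepsilon):=\begin{cases}C\,\tau^{m}&\text{if }\overline{\Omega_F}\text{ contains no vertex of }\Omega,\\ C\,\tau^{m(\log\tau)^2}&\text{otherwise,}\end{cases}\qquad\tau:=\log(3+1/\varepsilon),\tag{1.2}
$$

where $\Omega_F:=\Omega\setminus(\Omega_C\cup\Omega_O)$. In both cases $\Lambda$ grows more slowly than every power of $1/\varepsilon$. The first case includes the geometry of [19]. There the error is still $O(h)\mathcal N$ for $\varepsilon=\exp(-h^{-1/m})$, whereas (1.1) gives no information below $\varepsilon=h^2$. No stabilization, quasi-uniformity or source condition is needed. It also follows that very small singular values are computed with small *relative* error (Corollary 3.6). In three dimensions the estimate is false (Theorem 6.1).

The mechanism is as follows. By duality, the error is an integral of a product of a state and an adjoint state. One has size $1$ in $\Omega_C$ and size $\varepsilon$ in $\Omega_O$, and for the other it is the reverse. In the plane they are essentially bounded by $\varepsilon^{\theta}$ and $\varepsilon^{1-\theta}$ with the same harmonic measure $\theta$, as in the two-constants theorem of complex analysis. Their product therefore has size $\varepsilon$ everywhere. The work consists in keeping these exact exponents along no-slip walls, in corners and for discrete solutions.

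The classical theory of discretized regularization couples the regularization parameter to the absolute operator error, see [22]. Stabilized methods [3, 4] use conditional stability to approximate the ill-posed limit problem and tie the regularization to a power of $h$. We know of no earlier bound of the form (1.1) with subalgebraic dependence on $\varepsilon$.

Several of our tools have precedents. The weighted $\bar\partial$ estimate is that of Carleman and Hörmander [12], and harmonic weights were used for planar flow equations in [13]. Our reflection formula is a version of the biharmonic reflection [6], which Alessandrini, Rosset and Vessella [1] combined with Carleman estimates for plates. Discrete Carleman estimates are known for finite differences [2]. Lü and Wang [18] transfer continuous elliptic Carleman estimates to unstabilized $P_1$ elements and also use a duality of reciprocal weights. Lemma 5.1 is a transfer of this kind for the Stokes system, based on superapproximation [21].

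Section 2 rewrites (P) as a projection. Section 3 introduces the schemes and states the estimates. Section 4 proves the weighted Stokes estimate, and Section 5 completes the discrete analysis. Section 6 contains the three-dimensional example.

## 2. Stokes optimization problem with separated regions

Throughout, $\Omega_C,\Omega_O\subset\Omega$ are nonempty connected Lipschitz domains with positive distance. They may touch $\partial\Omega$. The data $\mathbf f$ and $\mathbf u^d$ are square integrable, and $\nu,\alpha>0$.

For pairs $\mathsf x=(\mathbf v,p)$ and $\mathsf y=(\boldsymbol\varphi,\psi)$ define the symmetric form
$$\mathcal B(\mathsf x,\mathsf y):=(\nabla\mathbf v,\nabla\boldsymbol\varphi)-(p,\operatorname{div}\boldsymbol\varphi)-(\operatorname{div}\mathbf v,\psi).$$
We use the pointwise quantities
$$Y\mathsf x:=(|\mathbf v|^2+|\nabla\mathbf v|^2+p^2)^{1/2},\qquad D\mathsf x:=|{-\Delta\mathbf v}+\nabla p|+|\operatorname{div}\mathbf v|+|\nabla\operatorname{div}\mathbf v|$$
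and, for a weight $\sigma>0$, the seminorm $|\mathsf x|_\sigma:=\|\sigma\nabla^2\mathbf v\|+\|\sigma\nabla p\|$.

Let $\mathcal X$ consist of the pairs in $(\mathbf V\cap H^2)\times H^1$ with $\operatorname{div}\mathbf v\in H^1_0(\Omega)$. This space is invariant under multiplication by smooth functions $\chi$, and
$$D(\chi\mathsf x)\lesssim|\chi|\,D\mathsf x+(|\nabla\chi|+|\nabla^2\chi|)\,Y\mathsf x.\tag{2.1}$$
By Kellogg and Osborn [15] and Hardy's inequality, the Stokes problem with a load in $L^2$ and a divergence in $H^1_0$ of mean zero has a solution in $\mathcal X$, and
$$\|\mathbf v\|_{H^2}+\|\nabla p\|\lesssim\|D\mathsf x\|\qquad\text{for all }\mathsf x\in\mathcal X.\tag{2.2}$$

Let $S\mathbf g$ be the velocity of the solution of $\mathcal B(\mathsf x,\mathsf y)=(\mathbf g,\boldsymbol\varphi)$ for all $\mathsf y$. The control-to-observation map and its adjoint are
$$K\mathbf q:=(S\mathbf q)|_{\Omega_O},\qquad K^*\mathbf g=(S\mathbf g)|_{\Omega_C}.$$
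Let $P$ be the orthogonal projection in $\mathbf L^2(\Omega_C)\times\mathbf L^2(\Omega_O)$ onto the scaled graph $\{(\varepsilon\mathbf q,K\mathbf q)\}$. The orthogonal complement of this graph is $\{(-K^*\mathbf g,\varepsilon\mathbf g)\}$.

With $\mathbf d:=\mathbf u^d-\nu^{-1}(S\mathbf f)|_{\Omega_O}$, the cost in (P) is half the squared distance of $\nu^{-1}(\varepsilon\mathbf q,K\mathbf q)$ from $(0,\mathbf d)$. Hence the minimizer is given by
$$(\sqrt\alpha\,\mathbf q,\ \mathbf u|_{\Omega_O}-\mathbf u^d)=(P-1)(0,\mathbf d).\tag{2.3}$$
The rescaled adjoint state of [7, 19] is $\mathbf z=\varepsilon^{-1}S(\mathbf u|_{\Omega_O}-\mathbf u^d)$, and $\mathbf q=-\alpha^{-1/2}\mathbf z|_{\Omega_C}$.

## 3. Discretization and a priori estimates

### 3.1. Preliminaries

Consider a shape-regular triangulation with cells $T$ of diameter $h_T\le h$. It need not resolve the regions. Let $Q_h$ be the space of all piecewise polynomials of a fixed degree, with $L^2$ projection $\pi_h$. Let $\mathbf V_h\subset\mathbf V$ consist of piecewise polynomials of bounded degree. We assume the following.

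**(A1)** The pair $\mathbf V_h\times Q_h/\mathbb R$ is uniformly inf-sup stable.

**(A2)** A linear operator $I_h$ maps the piecewise $H^2$ functions in $\mathbf V$ to $\mathbf V_h$, and for all $\boldsymbol\varphi_h\in\mathbf V_h$,
$$\|\mathbf v-I_h\mathbf v\|_T+h_T\|\nabla(\mathbf v-I_h\mathbf v)\|_T\lesssim h_T^2\|\nabla^2(\mathbf v-\boldsymbol\varphi_h)\|_T.$$

**(A3)** A linear reconstruction $\Pi:\mathbf V_h\to\mathbf L^2(\Omega)$ satisfies
$$\|\boldsymbol\varphi_h-\Pi\boldsymbol\varphi_h\|_T\lesssim h_T\|\nabla(\boldsymbol\varphi_h-\mathbf v)\|_T+h_T^2\|\nabla^2\mathbf v\|_T\qquad\text{for all }\mathbf v\in\mathbf H^2(T).\tag{3.1}$$
Moreover, $(\nabla\psi,\Pi\boldsymbol\varphi_h)=0$ for all $\psi\in H^1(\Omega)$ and all discretely divergence-free $\boldsymbol\varphi_h$.

These conditions hold for the Bernardi–Raugel element with its canonical interpolant [9] and the $\mathrm{BDM}_1$ reconstruction used in [19]. They also hold for the Scott–Vogelius element on barycentric refinements with $\Pi=\mathrm{id}$. We write $\mathcal I_h:=(I_h,\pi_h)$.

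Hidden constants, as well as $C$ and $m$ in (1.2), depend only on the three domains, the shape regularity, the polynomial degrees and the constants in (A1)–(A3).

### 3.2. Classical and pressure-robust discretizations

Following [19], choose $(\Pi_1,\Pi_2)=(\mathrm{id},\mathrm{id})$ for the classical scheme, $(\mathrm{id},\Pi)$ for the partially pressure-robust scheme, and $(\Pi,\Pi)$ for the fully pressure-robust scheme. In each case both operators satisfy (3.1). Let $S_{h,i}\mathbf g$ be the velocity of the solution $\mathsf x_h\in\mathbf V_h\times Q_h$ of
$$\mathcal B(\mathsf x_h,\mathsf y_h)=(\mathbf g,\Pi_i\boldsymbol\varphi_h)\qquad\forall\,\mathsf y_h=(\boldsymbol\varphi_h,\psi_h)\in\mathbf V_h\times Q_h.\tag{3.2}$$
If $\mathsf x$ is the exact solution for the load $\mathbf g$ and both pressures have mean zero, Strang's lemma and (2.2) give
$$\|Y(\mathsf x-\mathsf x_h)\|\lesssim h\|\mathbf g\|.\tag{3.3}$$

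The variational discretization [11] of (P) reads
$$\min_{\mathbf q_h\in\mathbf L^2(\Omega_C)}\ \tfrac12\|\Pi_1\mathbf u_h-\mathbf u^d\|_{\Omega_O}^2+\tfrac\alpha2\|\mathbf q_h\|^2,\qquad\mathbf u_h=\nu^{-1}S_{h,2}(\mathbf f+\mathbf q_h),$$
with adjoint state $\mathbf z_h=\varepsilon^{-1}S_{h,1}((\Pi_1\mathbf u_h)|_{\Omega_O}-\mathbf u^d)$. By the symmetry of $\mathcal B$,
$$K_h\mathbf q:=(\Pi_1S_{h,2}\mathbf q)|_{\Omega_O}\quad\text{has the adjoint}\quad K_h^*\mathbf g=(\Pi_2S_{h,1}\mathbf g)|_{\Omega_C}.$$
Let $P_h$ project orthogonally onto $\{(\varepsilon\mathbf q,K_h\mathbf q)\}$, and put $\mathbf d_h:=\mathbf u^d-\nu^{-1}(\Pi_1S_{h,2}\mathbf f)|_{\Omega_O}$. As before,
$$(\sqrt\alpha\,\mathbf q_h,\ (\Pi_1\mathbf u_h)|_{\Omega_O}-\mathbf u^d)=(P_h-1)(0,\mathbf d_h).\tag{3.4}$$

**Lemma 3.1 (Weighted duality).** Let $\sigma>0$ satisfy $\sup_T\sigma\lesssim\inf_T\sigma$ on each cell. Let $\mathsf x=(\mathbf v,p)$ be the exact Stokes solution with load $\mathbf q\in\mathbf L^2(\Omega)$, and let $\mathsf w_h=(\mathbf w_h,\lambda_h)$ solve (3.2) with $i=1$. Then, for every $\tilde{\mathsf w}\in\mathcal X$,
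$$|(\mathbf v-\Pi_1S_{h,2}\mathbf q,\mathbf g)|\lesssim h^2|\mathsf x|_\sigma\Big(\|\sigma^{-1}\mathbf g\|+|\tilde{\mathsf w}|_{1/\sigma}+h^{-1}\|\sigma^{-1}Y(\mathsf w_h-\tilde{\mathsf w})\|\Big).$$

*Proof.* We have $(\Pi_1S_{h,2}\mathbf q,\mathbf g)=(\mathbf q,\Pi_2\mathbf w_h)$, $(\mathbf q,\mathbf w_h)=\mathcal B(\mathsf w_h,\mathsf x)$ and $(\mathbf g,\Pi_1I_h\mathbf v)=\mathcal B(\mathsf w_h,\mathcal I_h\mathsf x)$. With $\mathsf e:=\mathsf x-\mathcal I_h\mathsf x$, the quantity to be estimated therefore equals
$$(\mathbf v-\Pi_1I_h\mathbf v,\mathbf g)+(\mathbf q,\mathbf w_h-\Pi_2\mathbf w_h)-\mathcal B(\mathsf w_h-\tilde{\mathsf w},\mathsf e)-\mathcal B(\tilde{\mathsf w},\mathsf e).$$
For $\tilde{\mathsf w}=(\tilde{\mathbf w},\tilde\lambda)$, integration by parts gives
$$\mathcal B(\tilde{\mathsf w},\mathsf e)=(-\Delta\tilde{\mathbf w}+\nabla\tilde\lambda,\mathbf v-I_h\mathbf v)-\big((1-\pi_h)\operatorname{div}\tilde{\mathbf w},(1-\pi_h)p\big).$$
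Estimate every term cell by cell with (A2), (3.1) and Poincaré's inequality. Insert $\sigma\cdot\sigma^{-1}$, sum by the Cauchy–Schwarz inequality, and use $\|\sigma\mathbf q\|\lesssim|\mathsf x|_\sigma$. ∎

Taking $\sigma=1$ and the exact solution for $\tilde{\mathsf w}$, we obtain from (3.3) the standard bound
$$\|K-K_h\|\le\|S-\Pi_1S_{h,2}\|_{L^2\to L^2}\lesssim h^2.\tag{3.5}$$

### 3.3. Estimates for separated regions

The central estimate concerns the gap between the two graphs in the sense of Kato [14].

**Theorem 3.2 (Distance of the solution operators).** Let $\Omega$ be a convex polygon, let the regions be as in Section 2, and assume (A1)–(A3). There are $C$ and $m$ such that, with $\Lambda$ from (1.2), each of the three schemes satisfies
$$\|P-P_h\|\le\Lambda(\varepsilon)\,h^2\qquad\text{for all }\varepsilon>0\text{ and all }h.$$

The proof occupies Sections 4 and 5. We first draw the consequences. Define
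$$\mathcal N_0:=\inf_{\psi_1}\|\mathbf u^d-\nabla\psi_1\|+\frac1\nu\inf_{\psi_2}\|\mathbf f-\nabla\psi_2\|,$$
where $\psi_1,\psi_2\in H^1(\Omega)$ and $\nabla\psi_1$ vanishes outside $\Omega_O$.

**Theorem 3.3 (A priori error estimate).** Under the assumptions of Theorem 3.2, each of the three schemes satisfies
$$\|\mathbf u-\Pi_1\mathbf u_h\|_{\Omega_O}+\sqrt\alpha\,\|\mathbf q-\mathbf q_h\|\lesssim\Lambda(\varepsilon)\,h^2\mathcal N\tag{3.6}$$
for all $\nu$, $\alpha$ and $h$. For the fully pressure-robust scheme, (3.6) holds with $\mathcal N_0$ in place of $\mathcal N$, and
$$\|\nabla(\mathbf u-\mathbf u_h)\|+\|\nabla(\mathbf z-\mathbf z_h)\|\lesssim h\big(\|\Delta\mathbf u\|+\|\Delta\mathbf z\|\big)+\Lambda(\varepsilon)\,h^2\,\frac{\mathcal N_0}{\varepsilon}.\tag{3.7}$$

**Remark 3.4.** The quotient $\mathcal N_0/\varepsilon$ is the size of $\mathbf z$ itself when the target is out of reach. Indeed, fix $\mathbf u^d$ and $\mathbf f/\nu$, and let $\mathbf d^\perp$ be the component of $\mathbf d$ in $\ker K^*$. Then $\varepsilon\mathbf z\to-S\mathbf d^\perp$ in $H^2$ as $\varepsilon\to0$. If this limit is nonzero, the first term of (3.7) dominates for small $\varepsilon$ as soon as $h\lesssim1/\Lambda(\varepsilon)$. The argument of [19] gives the remainder $\varepsilon^{-1}h^2(\|\mathbf u\|_{H^2}+\|\mathbf z\|_{H^2})$, which requires $h\lesssim\varepsilon$.

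*Proof of Theorem 3.3.* By (2.3) and (3.4), the left-hand side of (3.6) is at most $\sqrt2\,(\|P-P_h\|\,\|\mathbf d\|+\|\mathbf d-\mathbf d_h\|)$. Theorem 3.2 and (3.5) give (3.6).

For the fully pressure-robust scheme, $S_h:=S_{h,1}=S_{h,2}$ vanishes on gradients, as does $S$. Both $\mathbf u$ and $\Pi\mathbf u_h$ are orthogonal to $\nabla\psi_1$ for every control. Subtracting $\nabla\psi_1$ from $\mathbf u^d$ and $\nabla\psi_2$ from $\mathbf f$ thus changes the costs by constants and leaves all velocities, adjoint states and controls unchanged. So $\mathcal N_0$ may replace $\mathcal N$.

For the same reason, $\mathbf g$ may be replaced by $-\Delta S\mathbf g$ in the velocity part of (3.3). Together with the stability of $S_h$ this gives
$$\|\nabla(S\mathbf g-S_h\mathbf g')\|\lesssim h\|\Delta S\mathbf g\|+\|\mathbf g-\mathbf g'\|.$$
The loads of $\mathbf u$ and $\mathbf u_h$ differ by $\varepsilon^{-1}\sqrt\alpha(\mathbf q-\mathbf q_h)$, and those of $\mathbf z$ and $\mathbf z_h$ by $\varepsilon^{-1}(\mathbf u-\Pi\mathbf u_h)|_{\Omega_O}$. Now (3.7) follows from (3.6). ∎

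Let $s_n$ and $s_{n,h}$ be the singular values of $K$ and $K_h$ in decreasing order. All $s_n$ are positive, because by unique continuation forces with nonzero mean in disjoint small discs have linearly independent images.

**Remark 3.5.** Let $n=\dim\mathbf V_h+1$, $\varepsilon\le s_n$ and $\mathbf f=0$. Some $\mathbf u^d\ne0$ in the span of the first $n$ left singular vectors of $K$ has $K_h^*\mathbf u^d=0$. Then $\mathbf u_h=0$, but $\|\mathbf u\|_{\Omega_O}\ge\frac12\|\mathbf u^d\|$. Hence $\Lambda$ cannot be replaced by a constant. We make no claim about the best $m$, or that the second line of (1.2) is optimal.

If the regions overlap, $n$ disjoint divergence-free bumps in the overlap show that $s_n\gtrsim1/n$. On quasi-uniform meshes the error is then of order one already for $\varepsilon\simeq h^2$.

**Corollary 3.6 (Relative accuracy of singular values).** Under the assumptions of Theorem 3.2, if $\Lambda(s_n)h^2\le1/4$, then
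$$|s_{n,h}-s_n|\le3\,\Lambda(s_n)\,h^2\,s_n.$$

*Proof.* The first diagonal block of $1-P$ is $K^*K(\varepsilon^2+K^*K)^{-1}$, and likewise for $P_h$. Take $\varepsilon=s_n$ and $t=s_{n,h}/s_n$. The min-max principle and Theorem 3.2 give $|\frac12-\frac{t^2}{1+t^2}|\le\Lambda(s_n)h^2$. Thus $t^2\le3$, and the claim follows. ∎

## 4. A weighted estimate for the Stokes equations

In this section $\tau$ is larger than a constant determined by the geometry. From now on $\Lambda$ denotes any expression of the form (1.2), with $C$ and $m$ changing from line to line.

### 4.1. A straight wall

Write $\zeta=x_1+ix_2$, $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. Let $Z$ be a compact subset of a fixed disc. For $0<\ell\le1$, call $\phi$ *admissible* on an open set if it is subharmonic and locally Lipschitz there, with $|\nabla\phi|\le1/\ell$.

**Lemma 4.1.** Let $W,a,b\in L^2(\mathbb C)$ be supported in $Z$ and satisfy $\bar\partial W=a+\partial b$. If $\phi$ is admissible on the $2\ell$-neighbourhood of $Z$, then
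$$\|e^\phi W\|\lesssim\|e^\phi a\|+\ell^{-1}\|e^\phi b\|.$$

*Proof.* For smooth real $\Phi$ and $V\in C_c^\infty$, integration by parts gives
$$\|\bar\partial V-(\bar\partial\Phi)V\|^2=\|\partial V+(\partial\Phi)V\|^2+\tfrac12\int\Delta\Phi\,|V|^2 .$$
Apply this with $V=e^\Phi U$ and mollifications $\Phi$ of $\phi+|\zeta|^2$. We obtain
$$\|e^\phi U\|\lesssim\|e^\phi\bar\partial U\|\tag{4.1}$$
for smooth $U$ with compact support in the neighbourhood.

Let $k=\chi(\zeta/\ell)/(\pi\zeta)$, where $\chi\in C_c^\infty(B_1(0))$ equals one near zero. Then $\bar\partial k=\delta_0-k_0$ with a smooth $k_0$ satisfying $\|k_0\|_{L^1}+\ell\|\nabla k_0\|_{L^1}\lesssim1$. Hence
$$W=k_0*W+k*a+(\partial k)*b,\qquad\bar\partial(k_0*W)=k_0*a+(\partial k_0)*b .$$
Convolutions with $k$, $k_0$, $\ell\,\partial k_0$ and $\partial k$ are uniformly bounded on $L^2$, the last because its symbol has modulus $|1-\hat k_0|$. These kernels are supported in $B_\ell(0)$, and $\phi$ has bounded oscillation on that scale. Splitting $a$ and $b$ over squares of side $\ell/2$ shows that the bounds persist with the weight $e^\phi$. It remains to apply (4.1) to $U=k_0*W$. ∎

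**Lemma 4.2 (Estimate up to a no-slip wall).** Let $\mathsf x=(\mathbf v,p)$ be of class $H^2\times H^1$ on $\{x_2>0\}$ and supported in $Z\subset\{x_2\ge0\}$, with $\mathbf v=0$ on $\{x_2=0\}$. Let $\phi$ be even in $x_2$ and admissible on the $3\ell$-neighbourhood of the union of $Z$ and its mirror image. Then
$$\|e^\phi Y\mathsf x\|\lesssim\ell^{-2}\|e^\phi D\mathsf x\|.$$

*Proof.* After odd extension of $\mathbf v$, even extension of $p$ and mollification, we may assume that $\mathsf x$ is smooth. Put $w=v_1+iv_2$ and $d=\operatorname{div}\mathbf v=\partial w+\bar\partial\bar w$. The complex form of $-\Delta\mathbf v+\nabla p$ is $f=-4\partial\bar\partial w+2\bar\partial p$. Define
$$F:=p-2\partial w,\qquad G:=\bar F+4\partial_1\bar w+2ix_2\,\partial F .$$
Then $\bar\partial F=f/2$, and $G=\bar F$ on the wall. Using $\partial F=\partial_1F-f/2$ and its conjugate, we find
$$\bar\partial G=\partial_1(\bar F-F+4\bar\partial\bar w)+\tfrac12(f-\bar f)+ix_2\partial f=2\partial_1d-\tfrac12\bar f+\partial(ix_2f).$$

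Set $W=F$ for $x_2\ge0$ and $W(\zeta)=\overline{G(\bar\zeta)}$ for $x_2<0$. This reflection commutes with $\partial$ and with $\bar\partial$. Moreover, $W$ is continuous and $x_2f$ vanishes on the wall. Therefore $\bar\partial W=a+\partial b$ in the whole plane, where $|a|+|b|$ is bounded by a multiple of the even extension of $D\mathsf x$. Lemma 4.1 gives $\|e^\phi F\|\lesssim\ell^{-1}\|e^\phi D\mathsf x\|$.

The same bound follows for $p=\operatorname{Re}F+d$ and for $2\partial w=d-i\operatorname{Im}F$. Finally, extend $w$ by zero and apply Lemma 4.1 to the equations $\bar\partial\bar w=\overline{\partial w}$ and $\bar\partial(\partial\bar w)=\partial(\overline{\partial w})$. This bounds $w$ and its remaining derivative. ∎

### 4.2. The weight

Let $U_t:=\{x\in\overline\Omega:\operatorname{dist}(x,\Omega_F)<t\}$.

**Lemma 4.3.** There is $\kappa>0$ such that, with $\delta:=\tau^{-1/\kappa}$ and $L:=\tau/\delta$, there exist $\theta:\overline\Omega\to[0,1]$ and a positive $\rho\in C^\infty(\overline\Omega)$ with the following properties.

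(a) $\theta$ is harmonic in $U_\delta\cap\Omega$ with zero normal derivative on $U_\delta\cap\partial\Omega$, and $\tau|\nabla\theta|\lesssim L$ on $U_{3\delta/4}$.

(b) $\rho\simeq e^{\tau\theta}$ in $\Omega$, $\rho\simeq1$ in $\Omega_C$, and $\rho\simeq1/\varepsilon$ in $\Omega_O$.

(c) $|\nabla^k\rho^{\pm1}|\lesssim L^k\rho^{\pm1}$ for $k=1,2$.

*Proof.* For small $\delta$, let $\theta$ minimize $\|\nabla\theta\|$ subject to $\theta=0$ on $\Omega_C\setminus U_\delta$ and $\theta=1$ on $\Omega_O\setminus U_\delta$. Then $0\le\theta\le1$, and $\theta$ solves the Neumann problem in $U_\delta$. The bound $|\nabla\theta|\lesssim1/\delta$ on $U_{3\delta/4}$ is the local gradient estimate. It holds at the sides by reflection, and at the vertices by separation of variables because all angles are less than $\pi$.

Comparison with $(\theta-t\varphi)_+$, where $\varphi\ge0$ vanishes on $\Omega_O$, shows that $\theta$ is a weak subsolution of the Neumann problem away from $\Omega_O$. Let $x\in\Omega_C$ and $C\delta\le s\le s_0$, with $s_0$ small and fixed. Since $\Omega_C$ is Lipschitz, $\theta$ vanishes on a fixed fraction of $B_s(x)\cap\Omega$. The weak Harnack inequality [8, Theorem 8.18] holds up to $\partial\Omega$ by bi-Lipschitz flattening and even reflection. It yields
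$$\sup_{B_s(x)\cap\Omega}\theta\le(1-c)\sup_{B_{Cs}(x)\cap\Omega}\theta .$$
Iteration gives $\theta\lesssim\delta^\kappa$ in $\Omega_C$, with $\kappa>0$ independent of $\delta$. In the same way $1-\theta\lesssim\delta^\kappa$ in $\Omega_O$. Now fix $\delta=\tau^{-1/\kappa}$.

Choose a smooth cutoff $0\le\eta\le1$ on $\overline\Omega$ with
$$\eta=1\text{ on }U_{\delta/4},\qquad\operatorname{supp}\eta\subset U_{\delta/2},\qquad|\nabla^k\eta|\lesssim\delta^{-k}.\tag{4.2}$$
The function $\tau(\eta\theta+(1-\eta)1_{\Omega_O})$ has Lipschitz constant $O(L)$ in $\Omega$ and differs from $\tau\theta$ by $O(1)$. Extend it to $\mathbb R^2$, mollify it at scale $1/L$, and let $\rho$ be the exponential of the result. Since $e^\tau\simeq1/\varepsilon$, (b) and (c) follow. ∎

### 4.3. The global estimate

Since $L$ is a power of $\tau$, powers of $L$ can be absorbed into $\Lambda$. The essential feature of the next theorem is that it holds for a weight and for its reciprocal.

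**Theorem 4.4.** Let $(\sigma,\omega)=(\rho,\Omega_O)$ or $(\sigma,\omega)=(1/\rho,\Omega_C)$. Every $\mathsf x=(\mathbf v,p)\in\mathcal X$ with $\int_\omega p=0$ satisfies
$$\|\sigma Y\mathsf x\|+|\mathsf x|_\sigma\le\Lambda\big(\|\sigma D\mathsf x\|+\|\sigma\mathbf v\|_\omega\big).$$

*Proof.* We apply Lemma 4.2 at each side $\Gamma_j$ of $\Omega$, with a weight that is lowered near the other sides so that the cutoff errors can be absorbed.

*Step 1: auxiliary functions.* If $\overline{\Omega_F}$ contains a vertex, put $r_0:=1/L$. Otherwise fix a small $r_0$, independent of $\tau$, such that the discs of radius $4r_0$ around the vertices miss $U_\delta$. Put $\mu:=\log(1/r_0)$.

Let $r(x)$ be the distance to the nearest vertex and $y_i(x)$ the distance to the line through $\Gamma_i$. Let $\tilde r:=\prod_a|x-a|\simeq r$, where $a$ runs over the vertices. By convexity there is $c_0>0$ with $y_i+y_j\ge6c_0\tilde r$ on $\overline\Omega$ for $i\ne j$. At each point, at most one $y_i$ is therefore less than $3c_0\tilde r$.

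Take a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, and define
$$\gamma_j:=2-2\prod_a\chi\Big(\frac{|x-a|}{r_0}\Big)\prod_{i\ne j}\chi\Big(\frac{y_i}{c_0\tilde r}\Big),\qquad\chi_j:=1-\chi(\gamma_j).$$
These functions have the following properties on $\overline\Omega$.

- $\gamma_j\ge0$, and $\min_j\gamma_j=0$ where $r\ge2r_0$.
- $|\nabla^k\gamma_j|\lesssim r^{-k}$ for $k=1,2$, and $\gamma_j=2$ where $r\le r_0$.
- $\partial_n\gamma_j=0$ on $\Gamma_j$, because the only nonconstant factors near $\Gamma_j$ are radial about its endpoints.
- $\chi_j=1$ where $\gamma_j\le1$, and $y_i\gtrsim r_0$ on $\operatorname{supp}\chi_j$ for $i\neq j$.

Fix $x_*\in\Omega_C$. For large $\tau$ it stays at a fixed distance from $U_\delta$. With a large constant $A$, put
$$\beta:=A\sum_a\log_+^2\frac{2|x-a|}{r_0}+\frac{A^2\mu}{|x-x_*|}.$$
On $U_\delta$ this function is of class $C^{1,1}$ and subharmonic, with $0\le\beta\lesssim\mu^2$ and $|\nabla\beta|\lesssim1/r_0$. Moreover $\Delta\beta\ge2A/r^2$ where $r>r_0/2$.

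On $\Gamma_j$, the two endpoints do not contribute to the outer normal derivative of $\beta$. The other vertices contribute at most $CA\mu$. By convexity, the last term contributes at most $-cA^2\mu$. We can thus fix $A$ such that
$$\Delta(\beta-\gamma_j)\ge0\ \text{ in }U_\delta,\qquad\partial_n(\beta-\gamma_j)\le0\ \text{ on }\Gamma_j.\tag{4.3}$$
Finally set $N:=9\log L$ and
$$\phi:=\pm\tau\theta+N\beta,\qquad\phi_j:=\phi-N\gamma_j,$$
with the sign for which $\sigma\simeq e^{\pm\tau\theta}$. Since $N\mu^2\lesssim\log\tau$ or $N\mu^2\lesssim(\log\tau)^3$ in the two cases of (1.2),
$$\sigma\lesssim e^\phi\le\Lambda\sigma\quad\text{on }U_\delta.\tag{4.4}$$

*Step 2: away from the vertices.* In Steps 2 and 3, let $\mathsf x\in\mathcal X$ be supported in $U_{\delta/2}$, with no condition on the mean of $p$. Put $\ell:=L^{-2}$.

Within the half-plane bounded by the line through $\Gamma_j$, the $3\ell$-neighbourhood of $\operatorname{supp}(\chi_j\mathsf x)$ lies in $U_{3\delta/4}$ and meets no other side. There $|\nabla\phi_j|\le CNL\le1/\ell$. By Lemma 4.3(a) and (4.3), the even extension of $\phi_j$ across $\Gamma_j$ is subharmonic. So Lemma 4.2 applies to $\chi_j\mathsf x$.

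The derivatives of $\chi_j$ are supported in $\{\gamma_j\ge1\}$, where $\phi_j\le\phi-N$. Together with (2.1), this gives
$$\|e^{\phi_j}Y(\chi_j\mathsf x)\|\lesssim L^4\|e^\phi D\mathsf x\|+L^6e^{-N}\|e^\phi Y\mathsf x\|.$$
The sets $\{\gamma_j=0\}$ cover $\{r\ge2r_0\}$. Summation over $j$ yields
$$\|e^\phi Y\mathsf x\|_{\{r\ge2r_0\}}\lesssim\Lambda\|\sigma D\mathsf x\|+L^{-3}\|e^\phi Y\mathsf x\|.\tag{4.5}$$

*Step 3: the vertices.* Only vertices $a\in\overline{\Omega_F}$ matter, since $\mathsf x$ vanishes near the others. For such a vertex, $r_0=1/L$ and the sectors $\Sigma_k:=\Omega\cap B_{kr_0}(a)$, $k=2,4$, lie in $U_{\delta/2}$.

Multiply $\mathsf x$ by a cutoff that equals one on $\Sigma_2$ and vanishes outside $\Sigma_4$. Then (2.1), (2.2) and Poincaré's inequality give
$$\|Y\mathsf x\|_{\Sigma_2}\lesssim\|D\mathsf x\|_{\Sigma_4}+L^2\|Y\mathsf x\|_{\Sigma_4\setminus\Sigma_2}.$$
On $\Sigma_4$, the weight $\phi$ is a nondecreasing function of $|x-a|$ plus a function with oscillation $\lesssim(L+N\mu)r_0\lesssim1$. Hence $\sup_{\Sigma_2}\phi\le\inf_{\Sigma_4\setminus\Sigma_2}\phi+C$. Also, $\sigma$ is comparable to a constant on $\Sigma_4$. It follows that
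$$\|e^\phi Y\mathsf x\|_{\Sigma_2}\lesssim\Lambda\|\sigma D\mathsf x\|+L^2\|e^\phi Y\mathsf x\|_{\{r\ge2r_0\}}.$$
Combining this with (4.5), we get $\|e^\phi Y\mathsf x\|\lesssim\Lambda\|\sigma D\mathsf x\|+L^{-1}\|e^\phi Y\mathsf x\|$. For large $\tau$ the last term is absorbed. By (4.4),
$$\|\sigma Y\mathsf x\|\le\Lambda\|\sigma D\mathsf x\|\qquad\text{if }\operatorname{supp}\mathsf x\subset U_{\delta/2}.\tag{4.6}$$

*Step 4: general $\mathsf x$.* Apply (4.6) to $\eta\mathsf x$ with $\eta$ from (4.2), and apply (2.2) to $\sigma\mathsf x$. With (2.1) this yields
$$\|\sigma Y\mathsf x\|+|\mathsf x|_\sigma\le\Lambda\big(\|\sigma D\mathsf x\|+\|\sigma Y\mathsf x\|_{\omega}+\|\sigma Y\mathsf x\|_{\omega'}\big),\tag{4.7}$$
where $\omega'$ is the other region. On $\omega'$ we have $\sigma\simeq\inf_\Omega\sigma$. So (2.2) and $\int_\omega p=0$ give $\|\sigma Y\mathsf x\|_{\omega'}\lesssim\|\sigma D\mathsf x\|$.

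On the Lipschitz domain $\omega$, the Nečas inequality [9] gives $\|p\|_\omega\lesssim\|\nabla p\|_{H^{-1}(\omega)}\lesssim\|\nabla\mathbf v\|_\omega+\|D\mathsf x\|_\omega$. Interpolation [10] gives $\|\nabla\mathbf v\|_\omega\lesssim t^{-1}\|\mathbf v\|_\omega+t\|\nabla^2\mathbf v\|_\omega$ for $0<t\le1$. Since $\sigma$ is comparable to a constant on $\omega$,
$$\|\sigma Y\mathsf x\|_\omega\lesssim\|\sigma D\mathsf x\|+t^{-1}\|\sigma\mathbf v\|_\omega+t\,|\mathsf x|_\sigma.$$
Insert this into (4.7) and choose $t$ as a small multiple of $1/\Lambda$. ∎

## 5. Analysis of the discrete methods

A discrete solution need not be close to the exact solution with the same load in the weighted norm. We show instead that it is close to some regular pair.

**Lemma 5.1 (Discrete weighted estimate).** Let $\tau$ be large, let $(\sigma,\omega)$ be as in Theorem 4.4, and let $i,j\in\{1,2\}$. Let $\mathsf x_h=(\mathbf v_h,p_h)$ solve (3.2), normalized by $\int\sigma^2p_h=0$. There is a $\Lambda$ of the form (1.2) such that, if $\Lambda h\le1$, some $\tilde{\mathsf x}\in\mathcal X$ satisfies
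$$|\tilde{\mathsf x}|_\sigma+h^{-1}\|\sigma Y(\mathsf x_h-\tilde{\mathsf x})\|\le\Lambda\big(\|\sigma\mathbf g\|+\|\sigma\Pi_j\mathbf v_h\|_\omega\big).$$

*Proof.* We may assume $hL\le1$, so that $\sigma$ is comparable to its mean $\sigma_T$ on each cell. Put $M:=\|\sigma Y\mathsf x_h\|+\|\sigma\mathbf g\|$.

For a discrete pair $\mathsf y_h$, subtract $\sigma_T\mathsf y_h$ from $\sigma\mathsf y_h$ and use (A2), the stability of $\pi_h$ and an inverse estimate. This gives the superapproximation bound
$$\|Y((1-\mathcal I_h)(\sigma\mathsf y_h))\|_T\lesssim hL^2\sigma_T\|Y\mathsf y_h\|_T.\tag{5.1}$$
With $R(\mathbf v,p):=-2(\nabla\mathbf v)\nabla\sigma-\mathbf v\Delta\sigma+p\nabla\sigma$, the product rule gives
$$\mathcal B(\sigma\mathsf x_h,\mathsf y)=\mathcal B(\mathsf x_h,\sigma\mathsf y)+(R\mathsf x_h,\boldsymbol\varphi)-(\mathbf v_h\cdot\nabla\sigma,\psi).\tag{5.2}$$
The number $m_0:=\int\mathbf v_h\cdot\nabla\sigma=-(\operatorname{div}\mathbf v_h,\sigma-\pi_h\sigma)$ satisfies $|m_0|\lesssim hLM$.

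Fix $\chi_0\in C_c^\infty(\Omega)$ with integral one. Let $\mathsf w\in\mathcal X$ solve the Stokes problem with load $\sigma\mathbf g+R\mathsf x_h$ and divergence $\mathbf v_h\cdot\nabla\sigma-m_0\chi_0\in H^1_0(\Omega)$. Normalize it so that the pressure of $\mathsf e:=\sigma\mathsf x_h-\mathsf w$ has mean zero. By (2.2), $\|\mathsf w\|_{H^2\times H^1}\lesssim L^2M$. Hence (A2) and (5.1) give
$$\|Y(\mathsf e-\mathcal I_h\mathsf e)\|\lesssim hL^2M.$$

By (5.2) and (3.2), every discrete $\mathsf y_h$ satisfies
$$\mathcal B(\mathsf e,\mathsf y_h)=\mathcal B\big(\mathsf x_h,(1-\mathcal I_h)(\sigma\mathsf y_h)\big)+\big(\mathbf g,\Pi_iI_h(\sigma\boldsymbol\varphi_h)-\sigma\boldsymbol\varphi_h\big)-m_0(\chi_0,\psi_h).$$
By (5.1) and (3.1) with $\mathbf v=0$, the right-hand side is $O(hL^2M)\|Y\mathsf y_h\|$. Discrete stability (A1), applied to $\mathcal I_h\mathsf e$, now yields $\|Y\mathsf e\|\lesssim hL^2M$. For $\tilde{\mathsf x}=(\tilde{\mathbf v},\tilde p):=\mathsf w/\sigma$ this means
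$$\|\sigma Y(\mathsf x_h-\tilde{\mathsf x})\|\lesssim hL^3M.\tag{5.3}$$

The equations for $\mathsf w$ can be written as
$$\sigma(-\Delta\tilde{\mathbf v}+\nabla\tilde p)=\sigma\mathbf g+R(\mathsf x_h-\tilde{\mathsf x}),\qquad\sigma\operatorname{div}\tilde{\mathbf v}=(\mathbf v_h-\tilde{\mathbf v})\cdot\nabla\sigma-m_0\chi_0 .$$
With (5.3) and (3.1) we obtain
$$\|\sigma D\tilde{\mathsf x}\|+\|\sigma\tilde{\mathbf v}\|_\omega\lesssim\|\sigma\mathbf g\|+\|\sigma\Pi_j\mathbf v_h\|_\omega+hL^5M.$$
Apply Theorem 4.4 to $(\tilde{\mathbf v},\tilde p-c)$, where $c$ is the mean of $\tilde p$ on $\omega$. The normalization of $p_h$ ensures $\|\sigma p_h\|\le\|\sigma(p_h-c)\|$. Using (5.3) once more, we arrive at
$$M+|\tilde{\mathsf x}|_\sigma\le\Lambda\big(\|\sigma\mathbf g\|+\|\sigma\Pi_j\mathbf v_h\|_\omega+hM\big).$$
If $\Lambda h\le1/2$, the last term is absorbed. The claim follows from (5.3) after enlarging $\Lambda$. ∎

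*Proof of Theorem 3.2.* The scalar product of $(\varepsilon\mathbf q,K\mathbf q)$ and $(-K_h^*\mathbf g,\varepsilon\mathbf g)$ is $\varepsilon((K-K_h)\mathbf q,\mathbf g)$. Therefore
$$\|(1-P_h)P\|=\sup_{\mathbf q,\mathbf g\neq0}\frac{\varepsilon\,|((K-K_h)\mathbf q,\mathbf g)|}{\|(\varepsilon\mathbf q,K\mathbf q)\|\,\|(K_h^*\mathbf g,\varepsilon\mathbf g)\|}.\tag{5.4}$$
By (3.5) this is $O(h^2/\varepsilon)$, which suffices if $\tau$ is bounded. If $\Lambda h>1$, it is at most $1\le\Lambda^2h^2$.

In the remaining case we use Lemma 3.1 with $\sigma=\rho$. For the exact solution $\mathsf x$ with load $\mathbf q\in\mathbf L^2(\Omega_C)$, Theorem 4.4 with $(\rho,\Omega_O)$ gives
$$|\mathsf x|_\rho\le\Lambda\big(\|\mathbf q\|+\varepsilon^{-1}\|K\mathbf q\|\big).$$
For the discrete solution $\mathsf w_h$ with load $\mathbf g\in\mathbf L^2(\Omega_O)$, Lemma 5.1 with $(1/\rho,\Omega_C)$, $i=1$ and $j=2$ provides $\tilde{\mathsf w}$ with
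$$\|\rho^{-1}\mathbf g\|+|\tilde{\mathsf w}|_{1/\rho}+h^{-1}\|\rho^{-1}Y(\mathsf w_h-\tilde{\mathsf w})\|\le\Lambda\big(\varepsilon\|\mathbf g\|+\|K_h^*\mathbf g\|\big).$$
Consequently,
$$\varepsilon\,|((K-K_h)\mathbf q,\mathbf g)|\le\Lambda h^2\big(\varepsilon\|\mathbf q\|+\|K\mathbf q\|\big)\big(\varepsilon\|\mathbf g\|+\|K_h^*\mathbf g\|\big),$$
and (5.4) is at most $\Lambda h^2$.

The argument used only (3.1) for $\Pi_1$ and $\Pi_2$. Exchanging $(\Omega_C,\Pi_2)$ with $(\Omega_O,\Pi_1)$ replaces $K$ and $K_h$ by their adjoints and gives $\|(1-P)P_h\|\le\Lambda h^2$. The identity $P-P_h=(1-P_h)P-((1-P)P_h)^*$ finishes the proof. ∎

## 6. An example in three dimensions

On a cube the Stokes problem with zero divergence is $H^2\times H^1$ regular [5]. Thus (3.5), (5.4) and the resulting bound (1.1) remain valid, with $\Pi_1\mathbf u_h$ in place of $\mathbf u_h$. The next theorem shows that no smaller power of $1/\varepsilon$ works for all separated regions.

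**Theorem 6.1.** Let $0<\gamma<1$. There are a cube $\Omega\subset\mathbb R^3$, connected polyhedral Lipschitz regions $\Omega_C,\Omega_O$ with positive distance, and $c>0$ with the following property. Along a sequence $\varepsilon\to0$ there are uniformly shape-regular, locally refined meshes with $h^2\simeq\varepsilon$, and targets $\mathbf u^d\ne0$, such that for $\mathbf f=0$ each of the three Bernardi–Raugel schemes satisfies
$$\|\mathbf u-\Pi_1\mathbf u_h\|_{\Omega_O}+\sqrt\alpha\,\|\mathbf q-\mathbf q_h\|\ge c\,\varepsilon^{\gamma-1}h^2\|\mathbf u^d\|.$$

*Proof.* We construct a state and an adjoint state that are both nearly of size one at a common point. Put $\kappa:=\gamma/11$ and
$$\Omega=(-2R,2R)^3,\qquad\Omega_C=\Omega\setminus[-R-2,R+2]^3,\qquad\Omega_O=(-r,r)^2\times(-r,1+r),$$
with $R\ge8$ and $r\le1/100$ fixed below. Let $\varepsilon:=R^{-k/2}$ for large integers $k$. Hidden constants may depend on $\gamma$, $R$ and $r$, but not on $k$.

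*Step 1: a potential with sources in $\Omega_O$.* Let $\Phi$ be smooth and equal to $1/|x|$ for $|x|\ge r/2$. Set
$$b(x):=2^{-k}\sum_{j=0}^k(-1)^j\binom kj\,\Phi\Big(x-\frac jk\mathbf e_3\Big).$$
Each derivative of $b$ is bounded uniformly in $k$, and $\Delta b$ is supported in $\Omega_O$. Outside $\Omega_O$, the integral formula for finite differences shows that $b$ is $(2k)^{-k}$ times a probability average of $\partial_3^k|x-s\mathbf e_3|^{-1}$ over $s\in[0,1]$.

We have $|\partial_3^k|x|^{-1}|\le k!\,|x|^{-k-1}$, and on the negative $x_3$-axis the derivative equals this bound. With interior estimates for harmonic functions, we obtain
$$|\nabla^lb|\lesssim R^{-k}=\varepsilon^2\ \text{ in }\Omega_C\quad(l\le3),\qquad\partial_3^3b(-\mathbf e_3)\ge(4e)^{-k}.$$
In $\{x_3<-1/2\}$, the tensor $\nabla^3b$ is harmonic and bounded by an absolute constant. The three-balls inequality along a fixed chain of balls therefore provides a point $x_0$ with $|x_0-(1,0,-1)|\le1/4$ and
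$$\mu:=|\nabla^3b(x_0)|\gtrsim A^{-k},$$
where $A$ is an absolute constant. Fix $R$ with $R^{\kappa/2}\ge\max(A,8)$. Then $\mu\gtrsim\varepsilon^\kappa$.

*Step 2: a harmonic polynomial that is small in $\Omega_O$.* Fix $r$ with $(8r)^\kappa\le R^{-1/2}$, and let $n:=\lceil\kappa k\rceil$. For seven distinct fixed numbers $t_j\in(0,r)$ put
$$l_j(x):=(x_1+ix_2)+2it_jx_3+t_j^2(x_1-ix_2).$$
Since $\nabla l_j\cdot\nabla l_j=0$, all powers of $l_j$ are harmonic. The cubes $l_j^3$ form a basis of the homogeneous harmonic cubics. Indeed, the coefficients of $1,t_j,\dots,t_j^6$ in $l_j^3$ are nonzero and have distinct angular frequencies, and the Vandermonde matrix is invertible. Hence there are bounded $c_j\in\mathbb C$ for which
$$a:=\operatorname{Re}\sum_{j=1}^7\frac{c_j\,l_j(x_0)^{3-n}}{n(n-1)(n-2)}\,l_j^n\qquad\text{satisfies}\qquad\nabla^3a(x_0)=\mu^{-1}\nabla^3b(x_0).$$
We have $|l_j(x_0)|\ge1/2$. Also $|l_j|\le4R$ in $\Omega$, $|l_j|\le4r$ in $\Omega_O$, and $|l_j|\le2$ in $B_{1/4}(x_0)$. Thus
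$$\|a\|_{C^3(\Omega)}\lesssim(8R)^n\lesssim\varepsilon^{-4\kappa},\qquad\|a\|_{C^1(\Omega_O)}\lesssim(8r)^n\le\varepsilon,\qquad\|a\|_{C^4(B_{1/4}(x_0))}\lesssim8^n\le\varepsilon^{-\kappa}.$$

*Step 3: the flows.* Let $\xi\in C_c^\infty(\Omega)$ equal one on $\Omega\setminus\Omega_C$. Choose a coordinate vector $\mathbf e$ such that $\mathbf v:=\operatorname{curl}(\xi a\mathbf e)$ has $|\nabla^2\mathbf v(x_0)|\simeq1$. Then $\mathsf x:=(\mathbf v,0)$ is the Stokes solution for the load $\mathbf q_0:=-\Delta\mathbf v$, which vanishes outside $\Omega_C$.

The load $\mathbf g:=-\Delta\operatorname{curl}(b\mathbf e)$ vanishes outside $\Omega_O$. By regularity, its Stokes solution $\mathsf w$ differs from $(\operatorname{curl}(\xi b\mathbf e),0)$ by $O(\varepsilon^2)$ in $H^2\times H^1$. Therefore
$$\|\mathbf q_0\|\lesssim\varepsilon^{-4\kappa},\qquad\|K\mathbf q_0\|\lesssim\varepsilon,\qquad\|\mathbf g\|\lesssim1,\qquad\|K^*\mathbf g\|\lesssim\varepsilon^2.\tag{6.1}$$
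Put $t:=\varepsilon^{2\kappa}$. On $B_{2t}(x_0)$, both $\nabla^3a$ and $\mu^{-1}\nabla^3b$ are within $O(\varepsilon^\kappa)$ of their common value at $x_0$. Hence the pair $\mathsf x'=(\mathbf v',p'):=\mu^{-1}\mathsf w-\mathsf x$ satisfies
$$\|\nabla^2\mathbf v'\|_{B_{2t}(x_0)}+\|\nabla p'\|_{B_{2t}(x_0)}\lesssim\varepsilon^\kappa t^{3/2}.\tag{6.2}$$

*Step 4: the mesh.* Start from a uniform Kuhn triangulation with $h\simeq\varepsilon^{1/2}\ll t$. Refine by bisection until all cells not contained in $B_{2t}(x_0)$ have diameter at most $h'$. The conforming closure spreads only over a distance $O(h)$, see [23], so the cells meeting $B_t(x_0)$ stay unrefined. For each $k$ we take $h'$ as small as needed below.

Let $\mathsf e$ and $\mathsf e'$ be the errors of the classical Galerkin approximations of $\mathsf x$ and $\mathsf x'$. Quasi-optimality and (6.2) give
$$\|Y\mathsf e\|\lesssim ht^{3/2},\qquad\|Y\mathsf e'\|\lesssim\varepsilon^\kappa ht^{3/2}.$$
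The pressure of $\mathsf e$ lies in $Q_h$. Thus $\mathcal B(\mathsf e,\mathsf e)=\|\nabla(\mathbf v-\mathbf v_h)\|^2$, where $\mathbf v_h$ is the discrete velocity.

The four face bubbles of a tetrahedron have linearly independent cubic parts. So every field of degree at most two in the local Bernardi–Raugel space is affine. On $B_t(x_0)$, the Hessian $\nabla^2\mathbf v$ is within $O(\varepsilon^\kappa)$ of a constant tensor of size one. Scaling on the cells in this ball gives $\mathcal B(\mathsf e,\mathsf e)\gtrsim h^2t^3$. By Galerkin orthogonality, the classical scheme satisfies
$$((K-K_h)\mathbf q_0,\mathbf g)=\mathcal B(\mathsf e,\mathsf w)=\mu\,\mathcal B(\mathsf e,\mathsf e+\mathsf e')\gtrsim\mu h^2t^3\gtrsim\varepsilon^{1+7\kappa}.\tag{6.3}$$
In the other two schemes, $\Pi$ enters $K_h$ only on cells that meet $\Omega_C\cup\Omega_O$. By (3.1) this changes $K_h$ by $O(h')$, so the lower bound in (6.3) holds for all three schemes.

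*Step 5: conclusion.* Since $11\kappa<1$, (6.1) and (6.3) give $|(K_h\mathbf q_0,\mathbf g)|\gtrsim\varepsilon^{1+7\kappa}$. By (3.5) and (6.1), $\|(\varepsilon\mathbf q_0,K_h\mathbf q_0)\|\lesssim\varepsilon^{1-4\kappa}$. Hence
$$\|P_h(0,\mathbf g)\|\gtrsim\varepsilon^{11\kappa}=\varepsilon^\gamma,\qquad\text{whereas}\qquad\|P(0,\mathbf g)\|\le\varepsilon^{-1}\|K^*\mathbf g\|\lesssim\varepsilon .$$
Take $\mathbf u^d=\mathbf g$. By (2.3) and (3.4), the error is at least a multiple of $\varepsilon^\gamma\gtrsim\varepsilon^{\gamma-1}h^2\|\mathbf u^d\|$. ∎
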